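# The Cost of Unknown Intensity in Sequential Detection of Long Faint Streaks from Few Pixels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sequential detection of a straight, one-pixel-wide streak of unknown position and slope in Gaussian white noise, when only a small, adaptively chosen fraction of the pixels may be read. The streak has geometric length. The criterion is the maximin probability of detection under a local false alarm constraint, as in the work of Tartakovsky, Berenkov, Kolessa and Nikiforov, who recommend the moving average rule because it does not depend on the intensity. We determine what such independence must cost, in the limit where streaks first become long and then faint. Each detection requirement defines a rectangle, and the minimal sampling rate for a family of requirements is the area of the union of their rectangles. For streaks of mean energy $n$ and detection probability $p$, the minimal rate is asymptotic to $\frac{4p}{(1-p)n}\log(1/\theta_0)$ if the intensity is known to be $\theta_0$, and to $\frac{4p}{(1-p)n}\log^2(1/\theta_0)$ if it may be anywhere in $[\theta_0,1]$. For vertical streaks, a rate of order $n^{-1}\log\log(1/\theta_0)$ covers the whole range. The squared logarithm also holds, with its constant determined within a factor of two, for tests with free access to a whole frame.

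## I. Introduction

Signals that appear and disappear at unknown points arise in radar, sonar and optical surveillance. Tartakovsky, Berenkov, Kolessa and Nikiforov [1] study them through the worst-case probability of detection within a window of geometric length. For practical use they propose the Finite Moving Average (FMA) rule, and they apply it to faint satellite streaks of unknown position and direction. They stress two merits: the rule does not depend on the signal intensity, and it is much cheaper than the generalized likelihood ratio test. Later work on reliable detection [2], [3] treats a single, fully observed sequence.

In this paper, we ask how far these two merits can be pushed together. We measure cost by the number of pixels read, which is a lower bound on the running time of any algorithm.

Fast multiscale line detectors [4], [5] read the entire image. The closest earlier work is that of Horev et al. [6], extended to curves in [7]. They search for long edges in a few strips, validate the candidates, and study the tradeoff between the number of pixels and the detectable contrast. For a scalar transient change of duration $N$, Chandar and Tchamkerten [8] show that the critical sampling rate has order $1/N$, using several confirmation phases. Castro and Tánczos [9] treat adaptive sensing of a signal that jumps at random. Logarithmic penalties for an unknown scale are familiar from restart strategies [10] and from the search for a biased coin [11]. These results do not determine the cost of serving many intensities and lengths at once.

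We find this cost, with its asymptotic constant, for long faint streaks. The optimal procedure combines the strips of [6] with confirmation phases as in [8]. The main contribution is the lower bound. One might hope that the frequent thin strips needed for short bright streaks could be pooled to detect long faint ones. This works when the direction is known. We prove that no adaptive procedure can do it when the direction is unknown.

Section II gives the model. Section III describes the procedure and states the main theorem. Section IV derives the cost of independence from the intensity, and Section V treats a single frame. Section VI concludes. Proofs are collected in the Appendix.

## II. The Stochastic Model and the Optimality Criterion

An image has rows $t=1,2,\dots$ and $W$ columns, numbered modulo $W$ to avoid edge effects. Fix $V\in(0,1]$. A *line* $\ell=(u,v)\in[0,W)\times[-V,V]$ occupies the pixel $\lfloor u+vt\rfloor \bmod W$ of row $t$. A streak on $\ell$ with intensity $\theta>0$, starting point $\nu$ and length $N$ produces the observations
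$$
Y_{x,t}=\theta\,\mathbf 1\{(x,t)\in\ell,\ \nu<t\le\nu+N\}+\xi_{x,t},
$$
where the $\xi_{x,t}$ are i.i.d. $\mathcal N(0,1)$. Let $\mathsf P_\infty$ be the law with no streak. Let $\mathsf P_\nu$ be the law with $N=\infty$, its dependence on $\ell$ and $\theta$ being understood.

At time $t$, a procedure receives an independent random seed $\omega_t$. It may then read pixels from rows $1,\dots,t$, one at a time, each choice depending on the seeds and values obtained so far. It then decides whether to raise an alarm. A pixel has only one value, so it is read at most once. We write $T$ for the alarm time and for the procedure itself, and $R_t$ for the set of pixels read by time $t$.

Let $\mathcal F_\nu$ be generated by all pixels of the first $\nu$ rows and by $\omega_1,\dots,\omega_\nu$. For $N\sim\mathrm{Geom}(\varrho)$ we have $\Pr(N\ge i)=(1-\varrho)^{i-1}$. The worst-case probability of an alarm before the streak ends is therefore
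$$
\mathsf{PD}_{\theta,\varrho}(T)=\inf_{\ell}\ \inf_{\nu\ge0}\ \operatorname*{ess\,inf}\ \mathsf E_\nu\big[(1-\varrho)^{T-\nu-1}\,\big|\,\mathcal F_\nu,\ T>\nu\big].\tag{1}
$$
This is the criterion of [1], with the procedure's past random choices included in the history. The class $\mathbb C(m,\alpha,\varphi)$ consists of the procedures satisfying
$$
\sup_{t\ge 0}\mathsf P_\infty(T\le t+m\mid T>t)\le\alpha,\qquad \mathsf E_\infty|R_t|\le\varphi Wt\quad\text{for all }t .
$$
We call $\varphi$ the sampling rate.

The lengths of the streaks are proportional to a parameter $n\to\infty$. The quantities $W,m,\alpha$ may depend on $n$, subject to
$$
\liminf W/n>0,\qquad \alpha(1+n/m)\to0,\qquad \log(mW/\alpha)=o(n).\tag{2}
$$
An example is $W=m=n$, $\alpha=1/n$.

A *requirement* is a triple $(\theta,r,p)\in(0,\infty)^2\times(0,1)$. A procedure meets it if $\mathsf{PD}_{\theta,r/n}(T)\ge p$. For a nonempty compact set $\mathcal S$ of requirements, the problem is to find
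$$
\varphi_n(\mathcal S)=\inf\{\varphi:\ \text{some }T\in\mathbb C(m,\alpha,\varphi)\text{ meets every requirement in }\mathcal S\}.
$$

## III. An Asymptotically Optimal Detection Procedure

For an intensity $\theta$, put
$$
I=\theta^2/2,\qquad D=V/I,\qquad k=\frac{\log D}{I}=\frac{D\log D}{V}.
$$
We use these only for large $D$, where $k$ increases as $\theta$ decreases. Associate with a requirement $(\theta,r,p)$ the rectangle
$$
\big[0,k(\theta)\big]\times\Big[0,\frac{rp}{1-p}\Big].
$$
Let $\mathcal A(\mathcal S)$ be the area of the union of these rectangles. Thus $\mathcal A(\mathcal S)=\int_0^\infty\Pi(x)\,dx$, where $\Pi(x)$ is the greatest height of a rectangle of width at least $x$, or zero if there is none.

Fix $\delta\in(0,1/5)$. The procedure is built from tests that we call *looks*.

**A look tuned to $\theta$ at level $\alpha'$.** Number its rows from 1, and put
$$
t_0=\lceil(1+\delta)^2(1-\delta)^{-2}k\rceil,\qquad t_j=2^jt_0 .
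$$
A *box of order $j$* is a set of lines $[x,x+1)\times[i/t_j,(i+1)/t_j)$ with integers $x,i$. In each row $t\le t_j$, its lines lie in the three pixels $\lfloor x+it/t_j\rfloor+\{0,1,2\}$. These pixels form the *tube* of the box.

Every box of order 0 contains at most $c(\delta)$ *templates* such that each line of the box agrees with some template in at least $(1-\delta)t_0$ of the first $t_0$ rows. This is shown in the proof of Lemma 1.

- *Stage 0.* Read rows $1,\dots,t_0$ in full. Among the boxes of order 0 that meet $[0,W)\times[-V,V]$, keep those in which some template has a pixel sum of at least $\sqrt{2(1+\delta)t_0\log D}$.
- *Stage $j\ge1$.* Split each kept box into two boxes of order $j$. Read their tubes in rows $t_{j-1}+1,\dots,t_j$, and keep a box if its sum is at least $\theta t_{j-1}/2$.

The look ends after the first stage $j$ with $2^j\ge1+\log(W/\alpha')$. It is *positive* if some box is still kept.

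**The procedure $T^*$.** Choose intensities $\vartheta_1>\dots>\vartheta_J$ running from the largest to the smallest intensity in $\mathcal S$, such that $k_j=k(\vartheta_j)\le(1+\delta)k_{j-1}$ for $j\ge2$. Put $k_0=0$ and $\alpha'=\alpha/m$. Divide time into slots whose length $\Delta$ is that of the longest of the $J$ looks. By (2), $\Delta=o(n)$.

At the start of every slot except the first, independently choose at most one look, so that
$$
\Pr(\text{a look tuned to one of }\vartheta_j,\dots,\vartheta_J\text{ is chosen})=\frac{1+\delta}{1-\delta}\,\Pi(k_{j-1})\,\frac{\Delta}{n}.\tag{3}
$$
Raise the alarm at the end of the first slot with a positive look.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a number $D_\varepsilon$, depending only on $\varepsilon$, with the following property. Fix $V\in(0,1]$ and a compact set $\mathcal S$ of requirements whose intensities all satisfy $D\ge D_\varepsilon$. Then, under (2),*
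$$
(1-\varepsilon)\mathcal A(\mathcal S)\le\liminf_{n\to\infty}n\varphi_n(\mathcal S)\le\limsup_{n\to\infty}n\varphi_n(\mathcal S)\le(1+\varepsilon)\mathcal A(\mathcal S).
$$
*The upper bound is achieved by $T^*$ with a suitable $\delta$. This procedure still meets the requirements if their intensities are increased.*

*Remark 1.* The width of a rectangle is the number of rows that a useful look must read. Its height is the required frequency of such looks. A look tuned to a faint streak also serves brighter ones, so overlapping area is paid for only once. The theorem says that, to first order, there is no other saving.

*Remark 2.* The lower bound allows a procedure to return to old rows and to use unlimited memory and computation. The procedure $T^*$ never returns to an old row.

*Remark 3.* The order of limits is part of the statement: $n\to\infty$ first, with the intensities fixed. The proof gives no useful bound on how large $n$ must be. Also, $D_\varepsilon$ is large, so the theorem is not a numerical approximation at the signal-to-noise ratios simulated in [1].

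## IV. Procedures That Do Not Depend on the Intensity

Fix $V\in(0,1]$. We say that a family of requirements *costs* $a$ if both $\liminf_n n\varphi_n$ and $\limsup_n n\varphi_n$ equal $(1+o(1))a$ as $\theta_0\to0$.

The requirement $(\theta,\theta^2,p)$ concerns streaks of mean energy $\theta^2\,\mathsf E N=n$. Put
$$
\mathcal S(\theta_0,\theta_1)=\{(\theta,\theta^2,p):\theta_0\le\theta\le\theta_1\}.
$$

**Corollary 1.** *Assume (2), and fix $p\in(0,1)$, $r,\beta>0$ and $\Gamma>1$.*

*(i) The family $\mathcal S(\theta_0,\theta_0)$ costs $\frac{4p}{1-p}\log(1/\theta_0)$. The family $\mathcal S(\theta_0,1)$ costs $\frac{4p}{1-p}\log^2(1/\theta_0)$.*

*(ii) Let $p_\theta=\beta/(\beta+rk(\theta))$. Each requirement $(\theta,r,p_\theta)$ with $\theta_0\le\theta\le\Gamma\theta_0$ costs $\beta$ on its own. Together they cost $(1+2\log\Gamma)\beta$.*

*Proof.* Write $D_i=D(\theta_i)$. Since $\theta^2k=2\log D$ and $\theta^2\,dk=2(1+\log D)\,dD/D$,
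$$
\mathcal A(\mathcal S(\theta_0,\theta_1))=\frac p{1-p}\big(2\log D_0+\log^2D_0-\log^2D_1\big).\tag{4}
$$
Also $\log D_0\sim2\log(1/\theta_0)$, which gives the first claim.

For $\mathcal S(\theta_0,1)$, choose $\theta_1$ with $D_1=D_\varepsilon$. Discarding the requirements with $\theta>\theta_1$ gives the lower bound. Replacing them by $(\theta_1,\theta^2,p)$ adds a bounded area and gives the upper bound.

In (ii), every rectangle has area $\beta$, and their union has area $\beta[1+\log(k(\theta_0)/k(\Gamma\theta_0))]$. ∎

The authors of [1] expect the FMA rule to be nearly optimal for all intensities simultaneously. Their expectation concerns full observation. Part (ii) shows that under a sampling constraint no procedure has this property.

The additional logarithm in part (i) depends on the slope being unknown, as the next result shows.

**Proposition 1.** *Let $V=0$, so that the streak lies in an unknown column, and assume (2). There is a constant $C_p$ such that, for all $\theta_0\le e^{-3}$,*
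$$
\limsup_{n\to\infty} n\varphi_n(\mathcal S(\theta_0,1))\le C_p\log\log(1/\theta_0).
$$

## V. Application to Streaks in a Single Frame

In the application of [1], a whole frame is available, and the length of the streak is unknown but not random. The squared logarithm persists in this setting, which has neither a deadline nor a worst-case history.

Consider tests that read pixels of a $W\times W$ frame adaptively, in any order. Require a false alarm probability of at most $\alpha$. Require also a detection probability of at least $p$ for every streak in the frame with $\theta\in[\theta_0,1]$ and $\theta^2N\ge n$. Let $\varphi_n^{\mathrm F}$ be the infimum, over such tests, of the expected fraction of pixels read under $\mathsf P_\infty$.

**Theorem 2.** *Fix $V\in(0,1]$ and $p\in(0,1)$. Suppose that $n=o(W)$, $\alpha\to0$ and $\log(W/\alpha)=o(n)$. Then, as $\theta_0\to0$,*
$$
4p-o(1)\le\liminf_{n\to\infty}\frac{n\varphi_n^{\mathrm F}}{\log^2(1/\theta_0)}\le\limsup_{n\to\infty}\frac{n\varphi_n^{\mathrm F}}{\log^2(1/\theta_0)}\le8p+o(1).
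$$

## VI. Conclusion

For long faint streaks of geometric length, the minimal sampling rate under the maximin criterion is the area of a union of rectangles. It is attained by looks of random depth taken at random times. When the slope is unknown, covering all intensities in $[\theta_0,1]$ at equal energy multiplies the cost by $\log(1/\theta_0)$. We have not treated a general point spread function or finite values of $n$, and the factor of two in Theorem 2 remains open.

## Appendix

Lemma 1 gives the upper bounds. The lower bounds use Lemmas 2–5. Lemma 3 shows that a streak observed in too few pixels of a block of rows hardly changes how many of its pixels are read there. Lemma 4 shows that evidence from other blocks does not help. Lemma 5 bounds from below how often a block must be read deeply.

### A. Performance of a Look

**Lemma 1.** *Let $W\ge3$, and let $D$ exceed a constant depending only on $\delta$. Under $\mathsf P_\infty$, a look reads on average at most $(1+\delta)^3(1-\delta)^{-2}kW$ pixels and is positive with probability at most $\alpha'$. If a streak of intensity at least $\theta$ covers all its rows, it is positive with probability at least $1-\delta$.*

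*Proof.* We use Dudley's covering theorem [12] in the following form. For every finite planar set $P$ and every family of half-planes, there are at most $c(\delta)$ members of the family such that each member differs from one of them on at most $\delta|P|/3$ points of $P$.

Apply this to the $3t_0$ points $(x,t)$ of a tube, before reduction modulo $W$, and to the half-planes $\{x\le u+vt\}$ with $(u,v)$ in the box. If two lines occupy different pixels of a row, their half-planes differ on the tube in that row. This gives the templates.

Under $\mathsf P_\infty$, a template passes stage 0 with probability at most $D^{-1-\delta}$. The expected number of kept boxes is therefore at most $sW$, where
$$
s=(2Vt_0+2)\,c(\delta)\,D^{-1-\delta}.
$$
Since $Vt_0=O(D\log D)$, we have $s\to0$ as $D\to\infty$.

At stage $j\ge1$, a tube sum has variance $3t_{j-1}$. Its mean is $0$ under $\mathsf P_\infty$, and at least $\theta t_{j-1}$ if the box contains the streak. Both error probabilities are at most
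$$
\exp(-\theta^2t_{j-1}/24)\le D^{-2^{j-1}/12}.
$$
Different stages use disjoint rows. Hence, for $D\ge e^{36}$, the expected number of boxes kept after stage $j$ under $\mathsf P_\infty$ is at most
$$
sW2^jD^{-(2^j-1)/12}\le sWe^{-2(2^j-1)}.
$$
At the last stage this is at most $\alpha'$. Each box kept after stage $j$ causes at most $6\cdot2^jt_0$ readings at the next stage. The expected total is thus at most $(1+9s)Wt_0$, which gives the stated cost.

With a streak present, some template in its box has a standardized mean of at least
$$
(1-\delta)\theta\sqrt{t_0}\ge(1+\delta)\sqrt{2\log D}.
$$
The standardized threshold is $\sqrt{2(1+\delta)\log D}$, so the box passes stage 0 with probability tending to one. The later stages lose the streak with probability at most $\sum_{j\ge1}D^{-2^{j-1}/12}\to0$. ∎

### B. Lemmas for the Lower Bound

Let $\langle\cdot\rangle$ denote the average over a uniformly distributed line. Write $\mathbb P$ and $\mathbb E=\mathsf E_\infty\langle\cdot\rangle$ for probability and expectation when the data are pure noise and $\ell$ is uniform and independent of them. For an integer $s$, put $\ell+s=(u+s,v)$ and $\nabla_sg(\ell)=g(\ell)-g(\ell+s)$.

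The next lemma is a discrete form of the half-derivative gain known from velocity averaging [13].

**Lemma 2.** *Let $R$ be a finite set of pixels, and let $X(\ell)=|R\cap\ell|$. Then $\langle X\rangle=|R|/W$, and for every integer $s\ge1$,*
$$
\langle(\nabla_sX)^2\rangle\le11s\langle X\rangle/V .
$$

*Proof.* Write $X(u,v)=\sum_tf_t(u+vt)$, where $f_t$ is the $W$-periodic indicator of the unit intervals belonging to $R$ in row $t$. This gives the first claim.

Let $c_t(w)$, $w\in2\pi\mathbb Z/W$, be the Fourier coefficients of $f_t$, so that $\sum_{t,w}|c_t(w)|^2=|R|/W$. By Parseval's identity,
$$
\langle(\nabla_sX)^2\rangle=\sum_{w\ne0}|1-e^{iws}|^2\,\frac1{2V}\int_{-V}^V\Big|\sum_tc_t(w)e^{iwvt}\Big|^2dv .
$$
The integrand has period $2\pi/|w|$, and its mean over a period is $\sum_t|c_t(w)|^2$. Its mean over $[-V,V]$ is therefore at most $1+\pi/(V|w|)$ times this sum. Finally, $|1-e^{iws}|^2\le\min(4,2|w|s)$ and $4+2\pi s/V\le11s/V$. ∎

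A *strategy* is any randomized adaptive rule for reading a bounded number of pixels. For an intensity $\theta$, put
$$
\Lambda_q=\exp(\theta Y_q-I),\qquad \kappa=\lfloor(1-3\delta)k\rfloor .
$$
We will form products of the $\Lambda_q$ over some of the pixels read. Whether a pixel enters a product is always decided before its value is seen. The running product is then a mean-one martingale under $\mathsf P_\infty$. Using it as a density gives mean $\theta$ to exactly those pixels that enter it.

**Lemma 3.** *Fix a strategy and a set of rows. Let $X(\ell)$ be the number of pixels of $\ell$ read in these rows. Let $L(\ell)$ be the product of the $\Lambda_q$ over the first $\min(X,\kappa)$ of them. If $W\ge D$ and $D$ exceeds a constant depending only on $\delta$, then*
$$
\mathbb E[L;\,X\ge1]\le2\,\mathbb EX,\tag{5}
$$
$$
\mathbb E[L;\,X\ge\kappa]\le\mathbb P\big(X\ge(1-5\delta)k\big)+e(k)\,\mathbb EX,\qquad e(k)=\frac{D^{-\delta^2/2}}{\delta k}.\tag{6}
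$$

*Proof.* Put $\bar x=\mathbb EX/k$. Let $g=\psi(X/k)$, where $\psi:[0,\infty)\to[0,1]$ is 1-Lipschitz and $\psi(0)=0$. We will prove that
$$
\mathbb E[Lg]\le\mathbb Eg+D^{-\delta^2/2}\,\bar x.\tag{7}
$$
Taking $\psi(y)=\min(y,1)$ gives (5). Taking $\psi(y)=\min\{\delta,(y-1+5\delta)^+\}$ gives (6), because $\kappa\ge(1-4\delta)k$.

*Truncation.* Let $L^{(a)}$ be the product stopped when it first exceeds $a$. Let $L_i^{(a)}$ be its value after $i$ readings, and let $c_i$ indicate that the $i$th reading enters it. Since $\theta\le1$,
$$
\mathbb E(L^{(a)}-1)^2=(e^{\theta^2}-1)\,\mathbb E\sum_ic_i\big(L^{(a)}_{i-1}\big)^2\le2\theta^2a\,\mathbb E\sum_ic_iL^{(a)}_{i-1}.
$$
The last expectation is at most $a\,\mathbb EX$. By the martingale property, it also equals $\mathbb E[L^{(a)}\sum_ic_i]$.

Put $K=D^{1-\delta}$, $Z=L^{(K)}-1$ and $\bar y=\mathbb E[L^{(K)}\min(X/k,1)]$. Using $\theta^2k=2\log D$, we obtain
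$$
\mathbb E(L^{(2)}-1)^2\le16\,\bar x\log D,\qquad \mathbb EZ^2\le4K\bar y\log D.\tag{8}
$$

Optional stopping gives
$$
\mathbb E[Lg]\le\mathbb E[L^{(K)}g]+\mathbb E[L^{(K)};\,L^{(K)}>K].
$$
To exceed $K$, the product must first exceed 2. After that it acquires at most $\kappa$ factors, each with $(1+\delta)$th moment $e^{\delta(1+\delta)I}$. Therefore
$$
\begin{aligned}
\mathbb E[L^{(K)};\,L^{(K)}>K]&\le K^{-\delta}e^{\delta(1+\delta)I\kappa}\,\mathbb E\big[(L^{(2)})^{1+\delta};\,L^{(2)}>2\big]\\
&\le4D^{-\delta^2}\,\mathbb E(L^{(2)}-1)^2\le64D^{-\delta^2}\,\bar x\log D .
\end{aligned}\tag{9}
$$

*Decorrelation.* It remains to bound $\mathbb E[Zg]$. Write $\|\cdot\|$ for the norm of $L^2(\mathbb P)$, and let
$$
Z_j(\ell)=2^{-j}\sum_{s=0}^{2^j-1}Z(\ell+s),\qquad 0\le j\le j^*=\lfloor\log_2D\rfloor .
$$
The lines in this sum are pairwise disjoint. Their martingales never move at the same reading, so they are orthogonal for every strategy. Hence $\|Z_j\|=2^{-j/2}\|Z\|$.

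On the other hand, $\|g\|^2\le\bar x$. Lemma 2, applied to each realization of the set read in the given rows, yields
$$
\|\nabla_sg\|^2\le\frac{11s\,\bar x}{Vk}=\frac{11s\,\bar x}{D\log D}.
$$
Now $Z=Z_{j^*}+\frac12\sum_{j<j^*}\nabla_{2^j}Z_j$. Move each difference onto $g$ by translation invariance and apply the Cauchy–Schwarz inequality:
$$
|\mathbb E[Zg]|\le\|Z\|\Big(2^{-j^*/2}\|g\|+\frac12\sum_{j<j^*}2^{-j/2}\|\nabla_{2^j}g\|\Big)\le8D^{-\delta/2}(\log D)\sqrt{\bar x\bar y}.\tag{10}
$$
For $\psi(y)=\min(y,1)$ and large $D$, this gives $\bar y\le\bar x+\sqrt{\bar x\bar y}$, so $\bar y\le4\bar x$. Substituting this into (10) and adding (9) proves (7) for large $D$. ∎

Now suppose that rows $1,\dots,H$ are cut into consecutive blocks, numbered by $b$. Let $X_b$ and $L_b$ be the quantities of Lemma 3 for block $b$. For a given line $\ell$, a block is *touched* when the first pixel of $\ell$ in it is read, and *filled* when the $\kappa$th is read.

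Given an integer $M$ and a set $\mathcal J$ of blocks, let $\mathcal B$ consist of the first $M$ touched blocks of $\mathcal J$, or of all its touched blocks if there are fewer. Put
$$
L^*=\prod_{b\in\mathcal B}L_b,\qquad d\mathbb Q=L^*\,d\mathbb P .
$$

**Lemma 4.** *Fix $V>0$, $\delta$, $M$, positive numbers $h,C_0,\eta$, and finitely many intensities. Let $H=\lfloor hn\rfloor$ and $\liminf W/n>0$. For infinitely many $n$, let a strategy be given that reads, on average under $\mathsf P_\infty$, at most $C_0W$ pixels of rows $1,\dots,H$.*

*Then there is an integer $\Delta$ with the following property. For infinitely many of these $n$, the rows can be cut into blocks of length $\Delta$, the first and last possibly shorter, so that*
$$
\mathbb E_{\mathbb Q}\,\#\{b\in\mathcal B:X_b\ge s\}\le\sum_{b\in\mathcal J}\mathbb E[L_b;\,X_b\ge s]+\eta\tag{11}
$$
*for each of the intensities, every $\mathcal J$ and every $s\ge1$.*

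*Proof.* Constants $C$ may depend on the fixed data. They do not depend on $n$, $\mathcal J$, $s$, or the parameters $a,M',\Delta,G$ introduced below.

*Step 1: choice of blocks.* Call blocks $b,b'$ *distant* if $|b-b'|>G$. Let $E$ be the event that two different touched blocks are not distant.

Let $X$ be the number of pixels of $\ell$ read in rows $1,\dots,H$. Let $w_n(d)$ be the expectation of $\mathbf 1\{X\le M'\}$ times the number of pairs of these pixels that are $d$ rows apart. Then $\sum_dw_n(d)\le M'^2$. Along a subsequence, $w_n(d)\to w(d)$ for every $d$, and $\sum_dw(d)\le M'^2$.

If the block boundaries have a uniformly random offset, a pair at distance $d$ is separated with probability $\min(1,d/\Delta)$. Some deterministic offset therefore gives
$$
\mathbb P(E)\le\frac{C_0}{M'}+\sum_{d\le(G+1)\Delta}w_n(d)\min(1,d/\Delta).
$$
By dominated convergence, $\sum_dw(d)\min(1,d/\Delta)\to0$ as $\Delta\to\infty$. Choosing $M'$ and then $\Delta$, we can thus make $\limsup\mathbb P(E)$ along the subsequence as small as we wish, *for every fixed $G$*.

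*Step 2: factorization.* Let $L^+$ be the product of $\max(1,\Lambda_q)$ over the at most $M\kappa$ pixels entering $L^*$. Then $L^*\le L^+$ and $\mathbb E(L^+)^2\le C$. For $a\ge1$, the event $E\cup\{L^+>a\}$ therefore contributes at most $C\sqrt{\mathbb P(E)}+C/a$ to the left side of (11).

Let $F_b(\ell)$ be the product of the $L_{b'}$ over the first $M-1$ touched blocks of $\mathcal J$ that are distant from $b$. Form it in the order of reading, and stop it when it exceeds $a$. Outside the event above, $b\in\mathcal B$ implies $L^*=L_bF_b$.

Group the lines into *cells* according to the pixels they occupy in block $b$. Let $\bar F_b$ be the average of $F_b$ over the cell of $\ell$. Since $X_b$ and $L_b$ are constant on cells, the remaining contribution to the left side of (11) is at most
$$
\sum_{b\in\mathcal J}\mathbb E[L_b\bar F_b;\,X_b\ge s].
$$
By Hölder's inequality, this exceeds the sum on the right of (11) by at most
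$$
\Big(\sum_b\mathbb E[L_b^{4/3};\,X_b\ge1]\Big)^{3/4}\Big(\sum_b\mathbb E(\bar F_b-1)^4\Big)^{1/4}.\tag{12}
$$
Conditioning on the past when the first pixel of $\ell$ in block $b$ is chosen gives $\mathbb E[L_b^{4/3};X_b\ge1]\le C\,\mathbb P(X_b\ge1)$. Since $\sum_b\mathbb P(X_b\ge1)\le C_0$, the first factor in (12) is at most $C$.

*Step 3: distant evidence averages out.* Parametrize lines by their slope and their position in the first row of block $b$. This change of variables preserves area. Up to integer translations in position, the cells are made of finitely many polygons determined by $V$ and the block length. Every cell of positive area therefore has area at least some $a_\Delta>0$, independent of $n$ and $b$.

The lines through two given pixels $d\le H$ rows apart form a set of area at most $(2+2Vd/W)/d\le C/d$. So a pixel in block $b'\ne b$ lies on a fraction at most $C/(a_\Delta|b-b'|)$ of the lines of any such cell.

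Fix a cell. Let $\bar c_i$ be the fraction of its lines for which the $i$th pixel read, $q_i$, enters $F_b$. Then $\sum_i\bar c_i\le M\kappa$. The variable $\bar F_b-1$ is a sum of martingale differences $d_i=\mu_i(\Lambda_{q_i}-1)$, where $\mu_i$ is predictable and $0\le\mu_i\le a\bar c_i$.

Rosenthal's martingale inequality [14, Theorem 2.12] states that, with an absolute constant $C$,
$$
\mathsf E\Big(\sum_id_i\Big)^4\le C\Big\{\mathsf E\Big(\sum_i\mathsf E[d_i^2\mid\text{past}]\Big)^2+\sum_i\mathsf Ed_i^4\Big\}.
$$
Together with the Cauchy–Schwarz inequality, it gives
$$
\mathsf E_\infty(\bar F_b-1)^4\le Ca^4\,\mathsf E_\infty\Big(\sum_i\bar c_i^{\,2}\Big)^2\le Ca^4\,\mathsf E_\infty\sum_i\bar c_i^{\,3}.
$$
Here $\bar c_i=0$ unless $q_i$ lies in a block $b'$ distant from $b$. In that case $\bar c_i^{\,2}\le C/(a_\Delta|b-b'|)^2$. Moreover, the average of $\bar c_i$ over all cells, weighted by area, is at most $1/W$. Summing over $b$ and over the pixels read, we get
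$$
\sum_b\mathbb E(\bar F_b-1)^4\le\frac{Ca^4C_0}{a_\Delta^2}\sum_{d>G}\frac1{d^2}\le\frac{Ca^4}{a_\Delta^2G}.
$$

Finally, choose $a$, then $M'$ and $\Delta$, and then $G$, so that each of $C/a$, $C\sqrt{\mathbb P(E)}$ and (12) is eventually at most $\eta/3$. ∎

Let $\mathcal N=\#\{b\in\mathcal B:X_b\ge\kappa\}$ be the number of filled blocks in $\mathcal B$.

**Lemma 5.** *Let the strategy be a procedure $T$ with $\mathsf{PD}_{\theta,\varrho}(T)\ge p$, run up to time $H$. Let the blocks have length $\Delta$, the first and last possibly shorter, and let $\mathcal J$ contain them all. Put $z=(1-\varrho)^\Delta$. Then*
$$
(1-z)\,p\,(H/\Delta-2)\;\mathbb Q(T>H,\ |\mathcal B|<M)\le(1-zp)\,\mathbb E_{\mathbb Q}\mathcal N+1 .
$$

*Proof.* It suffices to argue for a fixed $\ell$. Let $\tau$ be the minimum of $T$, $H+1$ and the time at which the $M$th block is touched. Let $\nu_j=\nu_0+j\Delta$, with $0\le\nu_0<\Delta$, be the block boundaries. Let $\mathcal G_j$ be generated by the seeds and readings up to time $\nu_j$.

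On $\{\tau>\nu_j\}$, let $\sigma_j$ be the first time after $\nu_j$ at which a block is filled, or $\tau$ if that is earlier. Put $U_j=z^{i-j-1}$ when $\nu_{i-1}<\sigma_j\le\nu_i$. On $\{\tau\le\nu_j\}$, put $U_j=0$. We claim that
$$
\mathbb E_{\mathbb Q}[U_j\mid\mathcal G_j]\ge p\quad\text{on }\{\tau>\nu_j\}.\tag{13}
$$

To prove this, define a law $\mathsf P'$ by multiplying $\mathsf P_{\nu_j}$ by two factors. The first is the running value of $L^*$ at time $\nu_j$. The second is the product of the $\Lambda_q$ over the pixels of $\ell$ in rows up to $\nu_j$ that, at time $\nu_j$, are unread and lie in unfilled blocks.

The second factor has conditional mean one given $\mathcal G_j$, so $\mathsf P'$ agrees with $\mathbb Q$ on $\mathcal G_j$. Both factors are $\mathcal F_{\nu_j}$-measurable, so (1) gives
$$
\mathsf E'[(1-\varrho)^{T-\nu_j-1}\mid\mathcal G_j]\ge p\quad\text{on }\{\tau>\nu_j\}.
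$$
From time $\nu_j$ until the event that defines $\sigma_j$, every reading has the same conditional law under $\mathsf P'$ and $\mathbb Q$. It is $\mathcal N(\theta,1)$ for a pixel of $\ell$ in an unfilled block, and $\mathcal N(0,1)$ otherwise. Thus $\sigma_j$ has the same conditional law under both. Since $\sigma_j\le T$, we have $U_j\ge(1-\varrho)^{T-\nu_j-1}$, and (13) follows.

Let $\chi_j$ indicate that $\tau>\nu_j$ and that some block is filled during $(\nu_{j-1},\nu_j]$. This variable is $\mathcal G_j$-measurable, and $\sum_j\chi_j\le\mathcal N$. Directly from the definitions,
$$
U_{j-1}-zU_j=\chi_j(1-zU_j)+\mathbf 1\{\nu_{j-1}<\tau\le\nu_j\}.
$$
Sum over $j\ge1$, take expectations, and apply (13) on both sides:
$$
(1-z)\,p\sum_{j\ge1}\mathbb Q(\tau>\nu_j)\le(1-zp)\,\mathbb E_{\mathbb Q}\mathcal N+1.
$$
At least $H/\Delta-2$ indices $j\ge1$ have $\nu_j\le H$, which proves the lemma. ∎

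### C. Proof of Theorem 1

*Upper bound.* Under $\mathsf P_\infty$, the slots of $T^*$ are independent, and each produces an alarm with probability at most $\alpha/m$. A window of $m$ rows contains at most $m$ slot ends, so the false alarm constraint holds.

At most $t/\Delta$ slots other than the first have begun by time $t$. Also,
$$
\sum_j(k_j-k_{j-1})\,\Pi(k_{j-1})\le\int_0^\infty\Pi\Big(\frac x{1+\delta}\Big)dx=(1+\delta)\mathcal A(\mathcal S).
$$
By (3) and Lemma 1, the sampling rate is at most $(1+\delta)^5(1-\delta)^{-3}\mathcal A(\mathcal S)/n$.

Take a requirement with $k_{j-1}<k(\theta)\le k_j$, and put $\varrho=r/n$ and $z=(1-\varrho)^\Delta$. Consider a streak of intensity at least $\theta$. Each slot other than the first that lies wholly after $\nu$ detects it, independently of the past, with probability at least
$$
s=(1+\delta)\frac{p}{1-p}\,\varrho\Delta .
$$
The $i$th such slot ends by time $\nu+(i+1)\Delta$. Hence
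$$
\mathsf{PD}\ge\sum_{i\ge1}s(1-s)^{i-1}z^{i+1}\ge\frac{z^2s}{s+\varrho\Delta}=z^2\,\frac{(1+\delta)p}{1+\delta p}.
$$
Since $z\to1$, this exceeds $p$ for large $n$, uniformly over the compact set $\mathcal S$. A small $\delta$ gives the upper bound.

*Lower bound.* Let $\beta>\liminf n\varphi_n(\mathcal S)$. For infinitely many $n$, some procedure in $\mathbb C(m,\alpha,\beta/n)$ meets $\mathcal S$. Fix a finite set $\mathcal S_0\subset\mathcal S$ and numbers $h$ and $M$. Run the procedures up to time $H=\lfloor hn\rfloor$, and apply Lemma 4 with $C_0=\beta h$ and $\eta=1$. Put
$$
\Phi(x)=\frac1h\sum_b\mathbb P(X_b\ge x),\qquad x>0.
$$
This function is nonincreasing, satisfies $\int_0^\infty\Phi\le\beta$, and is the same for all requirements in $\mathcal S_0$.

Take $(\theta,r,p)\in\mathcal S_0$, and let $\mathcal J$ contain all blocks. Apply (11) with $s=1$ and with $s=\kappa$, followed by (5) and (6):
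$$
\mathbb Q(|\mathcal B|=M)\le\frac{2\beta h+1}{M},\qquad \mathbb E_{\mathbb Q}\mathcal N\le h\Phi((1-5\delta)k)+\beta h\,e(k)+1.
$$
By (2), $\mathsf P_\infty(T\le H)\le\alpha\lceil H/m\rceil\to0$. Since $\mathbb E(L^*)^2$ is bounded in $n$, also $\mathbb Q(T\le H)\to0$.

In Lemma 5, $\Delta$ is fixed, so $z\to1$ and $(1-z)(H/\Delta-2)\to rh$. We obtain
$$
\frac{rp}{1-p}\Big(1-\frac{2\beta h+1}M\Big)\le\Phi((1-5\delta)k)+\beta e(k)+\frac{2}{(1-p)h}+o(1).
$$
Given $\gamma>0$, choose $h$, then $M$, and then $n$ so that
$$
\frac{rp}{1-p}\le\Phi((1-5\delta)k)+\beta e(k)+\gamma\qquad\text{for all }(\theta,r,p)\in\mathcal S_0.\tag{14}
$$

Let $k_*$ correspond to $D=D_\varepsilon$, and let $k^*$ be the largest width in $\mathcal S$. Both $\Phi$ and $e$ are nonincreasing. By (14), every rectangle of $\mathcal S_0$ therefore lies under the graph of
$$
x\mapsto\Phi((1-5\delta)x)+\beta e(\max(x,k_*))+\gamma,\qquad 0<x\le k^*.
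$$
Integrating, and using $dk/k\le2\,dD/D$, gives
$$
\mathcal A(\mathcal S_0)\le\frac\beta{1-5\delta}+\frac\beta\delta\Big(1+\frac4{\delta^2}\Big)D_\varepsilon^{-\delta^2/2}+\gamma k^*.\tag{15}
$$
Let $\gamma\to0$, and let $\mathcal S_0$ increase to a dense subset of $\mathcal S$. Choosing first $\delta$ and then $D_\varepsilon$ in terms of $\varepsilon$ alone, we conclude that $\beta\ge(1-\varepsilon)\mathcal A(\mathcal S)$. ∎

### D. Proof of Proposition 1

Put
$$
\eta=\frac{1-p}{15},\qquad J=\lceil\log_2(1/\theta_0)\rceil,\qquad a=\lceil8\log(J/\eta)\rceil,\qquad \Delta=\lceil\eta n/a\rceil .
$$
Read rows $\Delta,2\Delta,\dots$ in full. For each $j=1,\dots,J$, group these rows into consecutive batches of $a4^j$. When a batch ends, flag each column whose sum over the batch is at least $a2^{j-1}$. For testing mean $0$ against a mean of at least $2^{-j}$, both error probabilities are at most $e^{-a/8}\le\eta/J$.

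In a flagged column, run Wald's test of mean $0$ against mean $2^{-j}$ on at most the next $\Delta-1$ pixels. Use the likelihood ratio thresholds $\eta$ and $mWJ/\alpha$. If the upper threshold is reached, raise the alarm at the next multiple of $\Delta$.

At most $WJ$ tests start at each multiple of $\Delta$. By Ville's inequality, their conditional probability of causing a false alarm is at most $\alpha/m$. So the false alarm constraint holds.

By Wald's identity, a test has mean length at most $Ca4^j$ under $\mathsf P_\infty$, with an absolute constant $C$. For each $j$, the tests therefore add at most $C\eta/(J\Delta)$ to the sampling rate. The total rate is at most $(1+C\eta)a/(\eta n)$, which has the stated order.

Let $2^{-j}\le\theta\le2^{1-j}$. A batch lying wholly after $\nu$, together with the test that follows it, ends within
$$
3a4^j\Delta\le(12\eta+o(1))\,n/\theta^2
$$
rows. The streak ends earlier with probability at most $12\eta+o(1)$. Its column goes unflagged with probability at most $\eta$. The test reaches its lower threshold with probability at most $\eta$, and by (2) it runs out of time with probability $o(1)$. Thus $\mathsf{PD}\ge1-14\eta-o(1)>p$ for large $n$. ∎

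### E. Proof of Theorem 2

*Lower bound.* Let $\beta>\liminf n\varphi_n^{\mathrm F}$, and fix $h\ge1$. Since $n=o(W)$, for infinitely many $n$ there are an admissible test and $H=\lfloor hn\rfloor$ consecutive rows in which it reads on average at most $\beta hW$ pixels. Renumber these rows from 1.

Apply Lemma 4 with $\eta=1/h$ to finitely many intensities in $[\theta_0,1]$ that satisfy $D\ge D_\varepsilon$. Define $\Phi$ as before.

For one of these intensities and large $n$, the rows contain between $h\theta^2-2$ and $h$ disjoint bands of $\lceil n/(\theta^2\Delta)\rceil$ whole blocks. Take $\mathcal J$ to be one band. Until one of its blocks is filled or $M$ of them are touched, the readings have the same law under $\mathbb Q$ as under a streak covering that band. Consequently,
$$
p\le\mathbb Q(\text{alarm})+\mathbb Q(|\mathcal B|=M)+\mathbb E_{\mathbb Q}\mathcal N .
$$
The first term tends to zero, because $\alpha\to0$ and $\mathbb E(L^*)^2$ is bounded. The second is at most $(2\beta h+1)/M$. Sum over the bands, apply (11) and (6), and divide by $h$:
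$$
p\theta^2\le\Phi((1-5\delta)k)+\beta e(k)+\frac3h+\frac{2\beta h+1}M+o(1).
$$
This is (14) with height $p\theta^2$. The integration in (15) and the area computation (4) give
$$
\beta\ge(1-\varepsilon)(4p-o(1))\log^2(1/\theta_0).
$$

*Upper bound.* Take $\delta<\min(1/5,1-p)$. Put $\vartheta_0=1$, and choose $\vartheta_1>\dots>\vartheta_J=\theta_0$ as in Section III, with $\vartheta_1$ a fixed intensity small enough for Lemma 1. Use looks at level $\alpha/W$ in slots of length $\Delta=o(n)$. Let $s_j$ be the largest power of two with $(s_j+1)\Delta\le n/\vartheta_{j-1}^2$.

With probability $1-p/(1-\delta)$, read nothing. Otherwise, in slot $i$ run the look with the largest index $j$ for which $s_j$ divides $i$, if there is one. Raise an alarm if any look is positive. The false alarm probability is at most $\alpha$.

A streak with $\vartheta_j\le\theta\le\vartheta_{j-1}$ and $\theta^2N\ge n$ covers $s_j$ consecutive whole slots. One of them carries a look of index at least $j$, so the streak is detected with probability at least $p$.

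There are at most $(2+o(1))\vartheta_{j-1}^2W/n$ looks of index at least $j$. By Lemma 1,
$$
\limsup_n n\varphi_n^{\mathrm F}\le2p\,(1+O(\delta))\sum_{j=1}^J(k_j-k_{j-1})\,\vartheta_{j-1}^2 .
$$
For $j\ge2$ we have $\vartheta_{j-1}^2\le(1+\delta)\vartheta_j^2$. By the computation in (4), the sum is therefore at most $(4+4\delta+o(1))\log^2(1/\theta_0)$. Letting $\delta\to0$ completes the proof. ∎
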